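# Conditional Consistency with Arbitrarily Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** A player faces outcomes generated by an unknown rule, and sorts the periods into categories that may depend on the history and on the current action. Fudenberg and Levine showed that if the number of categories grows sublinearly, the player can earn nearly as much on average as someone who knew the frequencies in each category. We drop the restriction on the number of categories and determine the shortfall. To each list of category sizes we attach a number $\Gamma$. A single strategy keeps the total shortfall after $T$ periods below $\Gamma+\tilde O(\sqrt T)$ for whichever list is realized. For every list there is a classification rule under which no strategy does better than $\Gamma-\tilde O(\sqrt T)$, even if it knows the list in advance. Neither error term depends on the number of categories, whereas procedures that treat categories separately can miss $\Gamma$ by a constant fraction of $T$. Our strategy also never falls more than $\varepsilon$ in total payoff behind a given alternative.

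## 1. Introduction

We study a player who acts repeatedly against an unknown process and looks for patterns by sorting the periods into categories. The *cost* after $T$ periods is the amount by which the player's payoff falls short of that from using the best fixed action in each category. Fudenberg and Levine [1997] proved that the cost per period can be made small if the number of categories is $o(T)$. They also proved that some procedure with this property is almost as good as any given one at every discount factor.

Later methods give a cost of order $\sqrt{MT\ln N}$ with $M$ categories and $N$ actions, and this order cannot in general be improved. It leaves the cost undetermined by an amount of order $\sqrt{MT}$, which is proportional to $T$ when new categories keep arriving at a positive rate. We reduce this uncertainty to $\sqrt T$ times logarithmic factors. We do so for every finite decision problem and every list of category sizes, with one strategy that is told nothing about the list.

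Matching pennies shows what is involved. The player earns 1 for guessing a coin correctly and 0 otherwise. If a category will be used exactly twice, the least expected cost that can be guaranteed in it is $1/2$. If it will be used three times, the least is $3/4$. No way of playing within a category delivers both guarantees, because the first requires a more confident second guess than the second permits. So a player who treats categories separately must decide which sizes to favor.

With many categories this decision can be avoided. The player can record, across categories, how often the second outcome repeats the first, and respond to that frequency. We show that such pooling resolves the conflicts among all sample sizes at once. Its total price is, up to logarithms, the price of learning in a single category.

Three lines of research are related. The first refines conditional consistency itself. Lehrer [2003] allows countably many history-dependent comparisons, and Blum and Mansour [2007] and Khot and Ponnuswami [2008] give rates. When the category is the player's own action the cost is called swap regret. Its order of magnitude is studied by Ito [2020], Dagan, Daskalakis, Fishelson and Golowich [2024], and Peng and Rubinstein [2024].

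The second line seeks exact values for one category. Cover [1965] solved matching pennies with a known horizon $n$, where the cost is about $0.399\sqrt n$. Luo and Schapire [2014] showed that an unknown horizon costs more. Harvey, Liaw, Perkins and Randhawa [2020] found that the best guarantee of the form $c\sqrt n$ for all $n$ has $c\approx0.653$. Calder and Drenska [2026] describe recent progress with more actions, including the disappearance of this penalty, to leading order, as the number of actions grows. Here the penalty disappears as the number of categories grows, with the decision problem held fixed.

The third line concerns pooling across problems, an idea due to Robbins [1951, 1956]. Khodak, Balcan and Talwalkar [2019], among others, tune the starting point and step size of a learning rule across tasks. We compete with the guarantees of all learning rules, and the tasks may be interleaved, stopped adaptively, and selected by the player's own actions.

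Several of our tools are borrowed. The fixed point that handles action-dependent categories is Fudenberg and Levine's. Bounded loss against one favored strategy goes back to Even-Dar, Kearns, Mansour and Wortman [2008], Kapralov and Panigrahy [2011], and Sani, Neu and Lazaric [2014]. Testing a guarantee by minimax duality follows Cover [1965] and Foster, Rakhlin and Sridharan [2015]. The main new step is Lemma 4, which bounds the price of pooling.

## 2. The Model

There is a finite set $A$ of $N\ge2$ actions, a finite set $Y$ of outcomes, and a payoff $u(a,y)\in[0,1]$. We extend $u$ bilinearly to mixed actions $\alpha\in\Delta(A)$ and nonnegative vectors $P\in\mathbb R^Y$. Let $V(P)=\max_a u(a,P)$, which is homogeneous and subadditive. Write $|P|=\sum_yP(y)$, and let $e(y)$ be the unit vector for $y$.

After the history $h_{t-1}=(a_1,y_1,\dots,a_{t-1},y_{t-1})$, the action $a_t$ and outcome $y_t$ are drawn independently from $\sigma(h_{t-1})$ and $\rho(h_{t-1})$. Here $\sigma$ is the player's *strategy* and $\rho$ is an unknown *outcome function*.

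A *classification rule* $\hat\psi$ puts period $t$ in the category $\hat\psi(h_{t-1},a_t)$. Let $P_T(\psi)$ be the vector of outcome counts in category $\psi$ through date $T$, and let $M_T$ be the number of categories used. The *profile* $\mathbf n_T$ is the unordered list of their sizes $|P_T(\psi)|$. The cost is

$$c_T=\sum_\psi V(P_T(\psi))-\sum_{t\le T}u(a_t,y_t).$$

Fudenberg and Levine assume that only $o(T)$ categories can be reached by date $T$. We make no assumption on $\hat\psi$.

**Definition 1:** A *learning rule* $f$ maps finite sequences of outcomes to mixed actions. Its *cost curve* is

$$r_f(n)=\max_{y_1,\dots,y_n}\Big[V\Big(\sum_{i\le n}e(y_i)\Big)-\sum_{i\le n}u(f(y_1,\dots,y_{i-1}),y_i)\Big].$$

A curve $r$ with $r(0)=0$ is *attainable* if $r\ge r_f$ for some $f$. The *value* of the profile $\mathbf n=(n_1,\dots,n_M)$ is

$$\Gamma(\mathbf n)=\inf_f\sum_{i\le M}r_f(n_i).$$

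Thus $\Gamma$ is the guarantee of the best learning rule, chosen after the profile is known. For each $\eta>0$, exponential weighting has $r_f(n)\le(\ln N)/\eta+\eta n/8$ (Cesa-Bianchi and Lugosi [2006], Theorem 2.2). Optimizing $\eta$ gives

$$\Gamma(\mathbf n_T)\le\sqrt{M_TT(\ln N)/2}.\tag{1}$$

Our second criterion compares two strategies.

**Definition 2:** The strategy $\sigma$ is *$\varepsilon$-safe* relative to the strategy $s$ if, for every $T$ and every history $h_T$,

$$\sum_{t\le T}\big[u(s(h_{t-1}),y_t)-u(\sigma(h_{t-1}),y_t)\big]\le\varepsilon .$$

Take any decreasing weights $\beta_t$ that sum to one. Summation by parts shows that the discounted loss of an $\varepsilon$-safe strategy is at most $\varepsilon\beta_1$. Fudenberg and Levine's criterion "$\varepsilon$-as good as" allows a discounted loss of $\varepsilon$. (They write $\rho(h_{t-1})$ where we write $y_t$. We evaluate payoffs at the outcomes recorded in the history, since a player cannot learn from a history unrelated to the outcomes that determine payoffs. The version with $\rho$ follows in expectation.)

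## 3. Pooled Learning

We use the minimax theorem in the following form. For numbers $w(y)$ and $z$,

$$\sum_y\gamma(y)w(y)-V(\gamma)\le z\ \ \forall\gamma\in\Delta(Y)\quad\Longrightarrow\quad\exists\alpha\ \forall y:\ w(y)-u(\alpha,y)\le z.\tag{2}$$

The strategy has two layers. The first fixes a horizon $T$ and supposes that the category is announced before the player moves. A state is a list $\mathbf P=(P_1,\dots,P_T)$ of count vectors, one for each possible category. Write $\mathbf P+(j,y)$ for the state obtained by adding $e(y)$ to $P_j$. At a state with $T$ observations and profile $\mathbf n$, set $U_T(\mathbf P)=\sum_jV(P_j)-\Gamma(\mathbf n)$. At earlier states set

$$U_T(\mathbf P)=\max_j\max_\gamma\Big[\sum_y\gamma(y)U_T(\mathbf P+(j,y))-V(\gamma)\Big].$$

By (2) there are mixed actions $\alpha_T(\mathbf P,j)$, the *pooled recommendations*, such that for every $y$

$$U_T(\mathbf P+(j,y))-u(\alpha_T(\mathbf P,j),y)\le U_T(\mathbf P).\tag{3}$$

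The second layer lets the category depend on the action. Each action $a$ leads to a category and so to a recommendation. These recommendations form the rows of a stochastic matrix. We average the matrices over horizons and classification rules, together with a matrix that recommends the alternative strategy, and play a stationary distribution of the average. The weights are specified in section 6, which also contains the proofs of the following two results.

**Proposition 1:** Let $\hat\psi^1,\hat\psi^2,\dots$ be any classification rules, $s$ any strategy, and $0<\varepsilon\le1$. There is a strategy that is $\varepsilon$-safe relative to $s$ and has the following property. For every outcome function and every $0<\delta\le1$, with probability at least $1-\delta$, the cost and profile under rule $i$ satisfy

$$c_T^i\le\Gamma(\mathbf n^i_T)+C(\ln 2T)^4\sqrt{T\ln\frac{2iNT}{\varepsilon\delta}}\qquad\text{for all }i\text{ and }T.$$

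Here $C$ is an absolute constant.

**Proposition 2:** Let $\mathbf n$ be any list of positive integers, with sum $T$. There are a classification rule and an outcome function, both depending only on past outcomes, such that $\mathbf n_T=\mathbf n$ on every history and every strategy has

$$Ec_T\ge\Gamma(\mathbf n)-6\sqrt T\,(1+\ln T)\ln(2NT).$$

Together the propositions identify $\Gamma(\mathbf n)$, to within $\tilde O(\sqrt T)$, as the minimax cost over classification rules with profile $\mathbf n$. They also show that, in this worst-case sense, advance knowledge of the profile is worth only $\tilde O(\sqrt T)$.

The consistency and discounting guarantees of Fudenberg and Levine follow in stronger form. By (1), if $M_T=o(T)$ then $\limsup c_T/T\le0$ almost surely, and only the categories actually used are counted. The same strategy loses at most $\varepsilon\beta_1$ to $s$, and the classification rules need bear no relation to $s$.

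The error in Proposition 1 is optimal up to logarithms. Take matching pennies with one category and a fair coin. Under any strategy the successes are independent fair trials, and $c_T$ is at least $T/2$ minus their number. By the law of the iterated logarithm, $c_T/\sqrt T$ is almost surely unbounded, while $\Gamma\le\sqrt T$.

## 4. Use of Many Categories

To evaluate $\Gamma$ it helps to look at Nature's problem. A *pure experiment* specifies, after each sequence of outcomes, either to stop or to draw the next outcome from some distribution $\gamma_i$. Its length $\tau$ must be bounded. An *experiment* is a finite lottery over pure experiments. Its *gain* is

$$G=V\Big(\sum_{i\le\tau}e(y_i)\Big)-\sum_{i\le\tau}V(\gamma_i).$$

Lemma 1 in section 6 establishes three facts. A curve $r$ is attainable exactly when $EG\le Er(\tau)$ for all experiments. An experiment can be lengthened without lowering $EG$. Finally, $\Gamma(\mathbf n)/M$ is the largest $EG$ among experiments whose length is distributed like a random entry of $\mathbf n$.

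These facts give the exact long-run cost when the number of categories grows linearly. Let $g(n)=\sup\{EG:E\tau\le n\}$ and $\varepsilon^*(\theta)=\theta g(1/\theta)$.

**Proposition 3:** Let $0<\theta\le1$.

(a) Under the strategy of Proposition 1, for each listed rule, $\limsup c_T/T\le\varepsilon^*(\theta)$ almost surely on the event $\limsup M_T/T\le\theta$.

(b) For each $\xi>0$ there are a classification rule and an outcome function such that, under every strategy, almost surely $\limsup M_T/T\le\theta$ and $\liminf c_T/T\ge\varepsilon^*(\theta)-\xi$.

(c) In matching pennies,

$$\varepsilon^*(\theta)=\min_{j=0,1,2,\dots}\frac{1+\theta j(j+1)}{4j+2}.$$

*Proof:* (a) Since experiments can be mixed, $g$ is concave, and $g(0)=0$. So $\varepsilon^*$ is continuous and nondecreasing on $(0,\infty)$. Also $\Gamma(\mathbf n_T)\le M_Tg(T/M_T)=T\varepsilon^*(M_T/T)$. Now apply Proposition 1.

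(b) Take an experiment with $E\tau\le1/\theta$ and $EG\ge g(1/\theta)-\xi$, and lengthen it so that $E\tau=1/\theta$. Run its pure components one after another, each in a new category, in a fixed order whose limiting frequencies are those of the lottery. The runs are independent and bounded. So almost surely the first $m$ runs take $m/\theta+o(m)$ periods and have total gain $mEG+o(m)$. The cost is the total gain plus $\sum_t[V(\gamma_t)-u(a_t,y_t)]$. The terms of this sum are bounded and have nonnegative conditional means, so the sum is at least $-o(T)$ almost surely.

(c) Code the outcomes as $\pm1$. Let $X_i$ be their partial sums and $\mu_i$ their conditional means, so that $2G=|X_\tau|-\sum_{i\le\tau}|\mu_i|$. On the integers put $\phi(x)=(x^2+j(j+1))/(2j+1)$ for $|x|\le j$, and $\phi(x)=|x|$ otherwise. The two formulas agree when $|x|$ is $j$ or $j+1$. The function $\phi$ is 1-Lipschitz, satisfies $\phi(x)\ge|x|$, and has

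$$\tfrac12[\phi(x+1)+\phi(x-1)]-\phi(x)\le\frac1{2j+1}.$$

Hence $E|X_\tau|\le\phi(0)+E\tau/(2j+1)+E\sum_{i\le\tau}|\mu_i|$, and so $g(n)\le(n+j(j+1))/(4j+2)$.

Conversely, tossing a fair coin until $|X|=j$ takes $j^2$ periods on average and gains $j/2$. Truncating this at a distant date shows $g(j^2)\ge j/2$. The upper bound is therefore exact at $j^2$ and $(j+1)^2$, and by concavity it is exact between them. ❑

In matching pennies, then, the worst profiles with large average size have a value of about $0.5\sqrt{MT}$. If every category has size $n$, Cover's solution gives $\Gamma=M\,E|X_n|/2$ for a fair coin, or about $0.399\sqrt{MT}$. One strategy achieves both.

We can now verify that pooling is necessary. Let the rule cycle through $M$ categories, so that $\Gamma=M/2$ at date $2M$ and $\Gamma=3M/4$ at date $3M$. Suppose play in each category depends only on the date and on that category's own past. Then category $i$ has a cost curve $r_i$ of its own.

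Consider the experiment that tosses a fair coin twice, and a third time if the first two tosses differ. Its expected gain is $3/4$, so $r_i(2)+r_i(3)\ge3/2$. Therefore

$$\sum_i\big(r_i(2)-\tfrac12\big)+\sum_i\big(r_i(3)-\tfrac34\big)\ge\frac M4 .$$

Either the first sum is at least $M/10$ or the second is at least $3M/20$. So at $T=2M$ or at $T=3M$, some sequence of outcomes makes the expected cost at least $\Gamma+T/20$. This holds whatever priors and smoothing are used.

## 5. Pooled Fictitious Play

The strategy of section 3 uses backward induction, and we do not claim that it is easy to compute. If only time averages matter, there is a simple substitute in the spirit of Robbins [1956]. It identifies a young category by its counts instead of its name.

Let $k=|Y|$. Number the categories of $\hat\psi$ in order of first use, with an unused category receiving the next number. Suppose $\hat\psi$ assigns the current period to category $i$, whose counts so far are $P$. The *pooled classification* gives the period the label $P$ if $|P|<\lceil i^{1/(k+1)}\rceil$, and the label $i$ otherwise. Let $c_T^*$ be the cost under this classification.

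**Proposition 4:** On every history, the pooled classification uses $O_k(T^{(k+1)/(k+2)})$ labels by date $T$, and $c_T\le\Gamma(\mathbf n_T)+c_T^*$.

*Proof:* At most $\lceil T^{1/(k+1)}\rceil^k$ count vectors serve as labels. If $q$ categories have received labels of their own, then $\sum_{i\le q}i^{1/(k+1)}\le T$. This gives the first claim.

Fix $f$. By Lemma 1, $r_f$ is nondecreasing and is attained up to date $T$ by a rule $\alpha(P)$ that depends only on counts. Consider playing $\alpha(P)$ at the label $P$, and the best fixed action at the label $i$. Split the final counts of category $i$ into the part $P'$ recorded under count labels and the remainder $P''$. In this category the scheme earns at least

$$V(P')-r_f(|P'|)+V(P'')\ge V(P'+P'')-r_f(n_i).$$

The scheme uses one mixed action per label, so its total payoff is at most $c_T^*+\sum_tu(a_t,y_t)$. Sum over $i$ and take the infimum over $f$. ❑

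Once its labels are renamed in order of first use, the pooled classification satisfies Fudenberg and Levine's growth assumption. For any $\xi>0$, their Proposition 1 then supplies a categorical smooth fictitious play with $\limsup c_T^*/T\le\xi$ almost surely. Applied to the pooled labels, their procedure therefore comes within $\xi$ of $\Gamma(\mathbf n_T)/T$ in the long run, whatever the original rule.

## 6. A Bound on the Price of Pooling

Except in Lemma 2 and the proof of Proposition 1, we fix $T$ and restrict curves and experiments to lengths at most $T$. Put $\Lambda=\ln(2NT)$ and $B=\sqrt{6\Lambda}$. For a curve $r$, define a function on count vectors by

$$W_r(P)=\max\Big\{V(P)-r(|P|),\ \max_\gamma\Big[\sum_y\gamma(y)W_r(P+e(y))-V(\gamma)\Big]\Big\},$$

omitting the second entry when $|P|=T$. By backward induction, $0\le r'-r\le z$ implies $0\le W_r-W_{r'}\le z$.

**Lemma 1:** (a) The following are equivalent: $r$ is attainable; $EG\le Er(\tau)$ for all experiments; $W_r(0)\le0$. In that case $r$ is attained by a rule that depends only on counts.

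(b) A sample can be extended by any given number of draws without lowering its expected gain. Every $r_f$ is nonnegative and nondecreasing.

(c) Let $\mathbf n$ have $M$ entries, sum $T$ and empirical distribution $\nu$. Then $\Gamma(\mathbf n)=M\max\{EG:\tau\sim\nu\}$.

*Proof:* (a) Against a draw from $\gamma_i$, no rule earns more than $V(\gamma_i)$ in expectation. So the first condition implies the second. The second implies the third because $W_r(0)$ is the maximum of $E[G-r(\tau)]$ over experiments.

By (2) there are mixed actions $\alpha(P)$ with $W_r(P+e(y))-W_r(P)\le u(\alpha(P),y)$ for all $y$. On a sequence with counts $P$, this rule earns at least $W_r(P)-W_r(0)$. Under the third condition that is at least $V(P)-r(|P|)$.

(b) Given counts $P$, make the further draws independently from $\gamma=P/|P|$, or from any $\gamma$ if $P=0$. A best response to $\gamma$ attains $V(P)$. So after $m$ draws the expected value of $V$ is at least $V(P)+mV(\gamma)$, while no rule earns more than $mV(\gamma)$ from these draws in expectation. Both claims follow.

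(c) The pairs (law of $\tau$, $EG$) from pure experiments with $1\le\tau\le T$ form a compact set, so their convex hull $\mathcal K$ is compact. Let $z^*$ be the largest $z$ with $(\nu,z)\in\mathcal K$. Part (a) gives $\Gamma(\mathbf n)\ge Mz^*$.

For $z>z^*$, strictly separate $(\nu,z)$ from the closed convex set $\mathcal K-(\{0\}\times\mathbb R_+)$. The coefficient on the last coordinate is positive because $(\nu,z^*)\in\mathcal K$. Normalize it to one and absorb the constant term into the other coefficients. This gives a curve $r$ with $EG\le Er(\tau)$ for all experiments and $\sum_n\nu(n)r(n)<z$. By (a), $\Gamma(\mathbf n)<Mz$. ❑

The next lemma supplies the weights for the second layer.

**Lemma 2:** Let $i$ range over a countable set not containing $0$, with dates $T_i\ge1$ and weights $\pi_i>0$ that sum to at most one. Suppose that stochastic matrices $Q^0_t$ and $Q^i_t$ on $A$ are determined by the past. Then mixed actions $\alpha_t$ can be chosen as functions of the past so that the numbers $x^i_t=u(\alpha_tQ^i_t,y_t)-u(\alpha_t,y_t)$ always satisfy

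$$\sum_{t\le n}x^0_t\le\varepsilon\ \text{ for all }n,\qquad\sum_{t\le T_i}x^i_t\le\sqrt{2T_iL_i},\quad\text{where }L_i=\ln\frac{1+T_i/\varepsilon}{\pi_i}.$$

*Proof:* Let $\eta_i=\sqrt{2L_i/T_i}$ and $w^i_n=\pi_i\prod_{t\le n}(e^{\eta_ix^i_t}/\cosh\eta_i)$. At date $t$, give $Q_t^0$ the weight $1/\varepsilon$ and $Q^i_t$ the weight $w^i_{t-1}\tanh\eta_i$. Let $\alpha_t$ be a stationary distribution of the weighted average. Then, whatever $y_t$ is,

$$x^0_t/\varepsilon+\sum_iw^i_{t-1}x^i_t\tanh\eta_i=0.$$

By convexity, $e^{\eta x}/\cosh\eta\le1+x\tanh\eta$ for $|x|\le1$. It follows by induction that

$$\frac1\varepsilon\sum_{t\le n}x^0_t+\sum_iw^i_n\le1.$$

This proves the first claim. It also gives $\sum_iw^i_n\le1+n/\varepsilon$, so the weights remain summable. The second claim follows by taking logarithms in $w^i_{T_i}\le1+T_i/\varepsilon$ and using $\ln\cosh\eta\le\eta^2/2$. ❑

**Lemma 3:** For every learning rule $f$ there is a learning rule $f'$ with $r_{f'}(n)\le\min\{r_f(n)+1/T,\ B\sqrt n\}$ for $n\le T$.

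*Proof:* Apply Lemma 2 with $\varepsilon=1/T$, letting every row of $Q^0_t$ be the recommendation of $f$. Use indices $i=(a,n)$ with $1\le n\le T$, $T_i=n$ and $\pi_i=1/(NT)$, and let every row of $Q^i_t$ be the action $a$. Then $L_i\le\ln(2NT^3)\le3\Lambda$. ❑

We come to the main estimate. Let $J=\lceil\log_2T\rceil+1$ and $R=B\sqrt{2T}$.

**Lemma 4:** $U_T(\mathbf 0)\le200J^4R$.

*Remark:* The difficulty is that the best curve depends on the realized profile. We approximate it at successively finer scales, as in the chaining method of Dudley [1967]. The variance at each scale is controlled by an energy estimate for optimal stopping problems, of the kind used by El Karoui, Kapoudjian, Pardoux, Peng and Quenez [1997]. It shows that Nature can create a large variance only by giving up gain. The gain given up then offsets the fluctuations, much as the negative term does in Rakhlin and Sridharan [2014].

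*Proof of Lemma 4:* Let Nature choose categories and distributions $\gamma_t$ that attain the maxima defining $U_T$. Write $P_\psi$ and $n_\psi$ for the final counts and sizes of the categories used, and $\mathbf n$ for the random profile. Then

$$U_T(\mathbf 0)=E\Big[\sum_\psi V(P_\psi)-\Gamma(\mathbf n)-\sum_tV(\gamma_t)\Big].$$

*Step 1: Approximating the best curve.* For each profile, use Lemmas 1 and 3 to choose an attainable nondecreasing curve $r$ with $0\le r(n)\le B\sqrt n$ and $\sum_\psi r(n_\psi)\le\Gamma(\mathbf n)+2$. Thus $r$ is random.

For $n\ge1$ put $b(n)=B\cdot2^{\lceil\log_2n\rceil/2}$. This function is constant on each of $J$ blocks of sizes. It satisfies $B\sqrt n\le b(n)\le B\sqrt{2n}$, so $b\le R$ and $\sum_\psi b(n_\psi)^2\le R^2$.

For $0\le j\le J$, let $r_j(n)$ be the least positive multiple of $2^{-j}b(n)$ that is at least $r(n)$, and let $r_j(0)=0$. Then $r_0=b$ is not random, each $r_j$ determines the earlier ones, and

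$$r\le r_j\le r+2^{-j}b,\qquad0\le r_{j-1}-r_j\le2^{-j}b.$$

On each block, $r_j$ is nondecreasing and takes values in a fixed set of size $2^j$. It is specified there by the number of times each value occurs. So there are at most $(T+1)^{2^jJ}\le e^{H_j}$ possibilities for $r_j$, where we define

$$H_j=2^jJ^2,\qquad R_j=2^{-j}R,\qquad K=R_jH_j=J^2R.$$

Write $W_j=W_{r_j}$ and $D_j=W_j-W_{j-1}$. Then $0\le D_j\le R_j$, and $0\le W_l-W_j\le R_j$ for $l\ge j$. Since $r_J$ is attainable, $W_J(0)\le0$.

*Step 2: A maximal inequality.* Let $P^t$ be the counts of the current category just before date $t$. For a function $F$ on count vectors, let $\bar F_t$ and $v_t(F)$ be the mean and variance of $F(P^t+e(y))$ when $y\sim\gamma_t$. Put

$$I(F)=\sum_t\big[F(P^t+e(y_t))-\bar F_t\big].$$

Telescoping within each category gives

$$\sum_\psi[F(P_\psi)-F(0)]=I(F)+\sum_t[\bar F_t-F(P^t)].\tag{4}$$

When $F$ is random, we compute these quantities for each fixed function and then substitute $F$. Define $q(F)=(E\sum_tv_t(F))^{1/2}$, which is a seminorm. If $|F|\le z$ and $|F'|\le z'$, then $q(FF')\le zq(F')+z'q(F)$. To see this, write a variance as half the mean squared difference between two independent copies.

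Suppose $F$ is chosen, in any way, from a fixed set of at most $e^H$ functions with values in $[0,z]$. We claim that

$$|EI(F)|\le2\sqrt H\,q(F)+zH.\tag{5}$$

For a fixed function and $0<\eta\le1/z$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives the usual supermartingale bound $E\exp(\pm\eta I(F)-\eta^2\sum_tv_t(F))\le1$. Sum over the set and apply Jensen's inequality. For the random function this yields $|EI(F)|\le H/\eta+\eta q(F)^2$. Taking $\eta=\min\{1/z,\sqrt H/q(F)\}$ proves (5).

*Step 3: The gain Nature gives up.* Define the nonnegative slacks

$$d_t=W_J(P^t)+V(\gamma_t)-\overline{(W_J)}_t,\qquad d'_\psi=W_J(P_\psi)-V(P_\psi)+r_J(n_\psi),$$

and let $S=E[\sum_td_t+\sum_\psi d'_\psi]$. Applying (4) to $W_J$ and using $W_J(0)\le0$ gives

$$E\Big[\sum_\psi\big(V(P_\psi)-r_J(n_\psi)\big)-\sum_tV(\gamma_t)\Big]\le EI(W_J)-S.$$

Since $2^J\ge T$, we have $\sum_\psi r_J(n_\psi)\le\Gamma(\mathbf n)+2+R$. Also $W_J=W_0+\sum_{j\ge1}D_j$, and $EI(W_0)=0$ because $W_0$ is not random. Put $x=\max_{1\le j\le J}\sqrt{H_j}\,q(D_j)$. Applying (5) to each $D_j$ gives

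$$U_T(\mathbf 0)\le2+R+J(2x+K)-S.\tag{6}$$

*Step 4: The variance is controlled by the slack.* Fix $0\le j\le J$ and let $Z=W_J-W_j$, which takes values in $[0,R_j]$. Applying (4) to $Z^2$ gives

$$\sum_tv_t(Z)\le\sum_\psi Z(P_\psi)^2+\sum_t\big[Z(P^t)^2-(\bar Z_t)^2\big]-I(Z^2).\tag{7}$$

We bound the three terms in turn.

First, $W_j(P)\ge V(P)-r_j(|P|)$, so $Z(P_\psi)\le d'_\psi+2^{-j}b(n_\psi)$. Multiply this by $Z(P_\psi)$. Bound the first product by $R_jd'_\psi$ and the second by half the sum of the squares. The result is $Z(P_\psi)^2\le2R_jd'_\psi+4^{-j}b(n_\psi)^2$. So the first term in (7) is at most $2R_j\sum_\psi d'_\psi+R_j^2$.

Second, $W_j(P^t)+V(\gamma_t)-\overline{(W_j)}_t\ge0$, so $Z(P^t)-\bar Z_t\le d_t$. As $Z(P^t)+\bar Z_t$ lies in $[0,2R_j]$, the second term is at most $2R_j\sum_td_t$.

Third, write $Z^2=\sum_{l=j+1}^JF_l$, where

$$F_l=(W_l-W_j)^2-(W_{l-1}-W_j)^2=D_l\,(W_l+W_{l-1}-2W_j).$$

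The function $F_l$ is determined by $r_l$ and takes values in $[0,2R_jR_l]$. The seminorm of its second factor is at most $2\sum_{i>j}x/\sqrt{H_i}\le5x/\sqrt{H_j}$. Since $R_l\sqrt{H_l}\le R_j\sqrt{H_j}$,

$$q(F_l)\le\frac{2R_jx}{\sqrt{H_l}}+\frac{5R_lx}{\sqrt{H_j}}\le\frac{7R_jx}{\sqrt{H_l}}.$$

By (5), $|EI(F_l)|\le R_j(14x+2K)$. Hence $|EI(Z^2)|\le JR_j(14x+2K)$.

Take expectations in (7), multiply by $H_j$, and use $R_j\le JK$. We obtain

$$H_j\,q(W_J-W_j)^2\le K(2S+14Jx+3JK).\tag{8}$$

*Step 5: Combining the bounds.* We have $D_j=(W_J-W_{j-1})-(W_J-W_j)$ and $H_j=2H_{j-1}$. Since $(1+\sqrt2)^2\le6$, (8) implies

$$x^2\le84JKx+12KS+18JK^2.$$

Therefore $x\le89JK+\sqrt{12KS}$. Substituting in (6),

$$U_T(\mathbf 0)\le2+R+179J^2K+\big(2J\sqrt{12KS}-S\big)\le2+R+191J^2K\le200J^4R.\qquad❑$$

*Proof of Proposition 1:* Apply Lemma 2 with indices $(i,T)$, dates $T$, and weights $\pi_{i,T}=1/[i(i+1)T(T+1)]$. Let every row of $Q^0_t$ be $s(h_{t-1})$. For $t\le T$, let row $a$ of $Q^{i,T}_t$ be the pooled recommendation $\alpha_T(\mathbf P,j)$. Here $\mathbf P$ is the state generated by rule $i$ on $h_{t-1}$, with categories numbered in order of first use, and $j$ is the number of $\hat\psi^i(h_{t-1},a)$. For $t>T$ use the identity matrix.

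Play the mixed actions given by Lemma 2. Its first conclusion is $\varepsilon$-safety.

Fix $(i,T)$. Summing (3) along the realized history gives

$$c^i_T\le\Gamma(\mathbf n^i_T)+U_T(\mathbf 0)+\sum_{t\le T}\big[u(Q^{i,T}_t(a_t,\cdot),y_t)-u(a_t,y_t)\big].$$

Given $h_{t-1}$ and $y_t$, the bracket lies in $[-1,1]$ and has mean $x^{i,T}_t$, because $a_t$ and $y_t$ are conditionally independent. By the Azuma–Hoeffding inequality and Lemma 2, with probability at least $1-\delta\pi_{i,T}$ the sum is at most

$$\sqrt{2T\ln\frac{1+T/\varepsilon}{\pi_{i,T}}}+\sqrt{2T\ln\frac1{\delta\pi_{i,T}}}.$$

A union bound over $(i,T)$ and Lemma 4 complete the proof. ❑

*Proof of Proposition 2:* Let $\mathbf n$ have $M$ entries, and let $p(n)$ be the fraction of them that are at least $n$. By Lemma 1(c) there is an experiment with $\Pr(\tau\ge n)=p(n)$ and $EG=\Gamma(\mathbf n)/M$. In particular $E\tau=T/M$.

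Nature runs $M$ independent copies in turn, each in a new category. A run is cut off just before its $n$th draw if $Mp(n)$ earlier runs have already made an $n$th draw. Thus, for every $n$, at most $Mp(n)$ runs reach length $n$. The sorted lengths are therefore at most the sorted entries of $\mathbf n$. Nature then extends the categories as in Lemma 1(b) until the profile is exactly $\mathbf n$. The extension does not lower the expected gain.

To bound the loss from cutting off, imagine that every run is completed in private. Consider the run that has $M-l$ predecessors, where $1\le l\le M$. The number of predecessors with full length at least $n$ is binomial with parameters $M-l$ and $p(n)$. By the Chernoff bound, it reaches $Mp(n)$ with probability at most $\exp(-l^2p(n)/(2M))$.

If $p(n)>4M\Lambda/l^2$, this probability is at most $T^{-2}$. The probability that the run's own full length reaches some $n$ with $p(n)\le4M\Lambda/l^2$ is at most $4M\Lambda/l^2$. So the run is cut off with probability at most

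$$1/T+4M\Lambda/l^2\le5M\Lambda/l^2.$$

Let $\tau'$ be its actual length. Since $V$ is subadditive, the gain lost is at most the gain of the omitted part. Conditional on what precedes it, that part is itself an experiment. The curve $B\sqrt n$ is attainable by Lemma 3. So Lemma 1(a) and the Cauchy–Schwarz inequality bound the expected loss by

$$B\,E\sqrt{\tau-\tau'}\le B\sqrt{E\tau\cdot\Pr(\tau'<\tau)}\le\frac{\Lambda\sqrt{30T}}l.$$

Summing over $l$, the expected total gain is at least $\Gamma(\mathbf n)-6\Lambda\sqrt T(1+\ln T)$.

Some realization of the $M$ lotteries over pure experiments does at least this well. Fix it. The category and the distribution $\gamma_t$ are now functions of past outcomes, and the final profile is $\mathbf n$ on every history. Under any strategy $Eu(a_t,y_t)\le EV(\gamma_t)$, so $Ec_T$ is at least the expected total gain. ❑

## 7. Conclusion

The worst-case cost of conditioning is determined, to within $\tilde O(\sqrt T)$, by the list of category sizes. One strategy meets this standard for every list and for countably many classification rules at once, while giving up at most $\varepsilon$ in total against a chosen alternative. When categories accumulate slowly, the standard implies conditional consistency. When they accumulate at a positive rate, it gives the exact worst-case loss per period, and smooth fictitious play on pooled labels approaches it.

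We do not know whether the $\tilde O(\sqrt T)$ error can be achieved by a procedure as simple as that of section 5. We have also not tried to find the best power of the logarithm.
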